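\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\top}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\lpen}{\ell_{\mathrm{pen}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}

\begin{document}

\title{\bfseries\Large A short proof of the error bound for exponential family\\
regression with mismatched responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a regression data set is assembled from two files, some responses may be
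attached to the wrong covariates. Wang, Ben-David and Slawski address this problem
in generalized linear models by giving each observation an $\ell_1$-penalized
offset, and their main theorem bounds the $\ell_2$-error of the resulting estimator.
In this paper, we give a short proof of that theorem. The design is controlled by
applying the scalar Bernstein inequality to a thresholded square on a single net in
$\R^d$. One Taylor expansion and convexity then give the error bound. No cone
condition, decomposition into sparse blocks, union bound over submatrices, or
random matrix theorem is needed. The argument also dispenses with several
hypotheses, removes a logarithmic factor from the sample size condition, and lowers
the constant in the bound from $32$ to $8$.
\end{abstract}

\noindent{\it Keywords:} Record linkage, Generalized linear models, Penalized
estimation, Incoherence, Truncation

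\section{Introduction}
Responses and covariates are often recorded in separate files that share no unique
identifier. Linking such files produces \emph{mismatches}, that is, pairs whose two
halves come from different units, and a few of these can bias a regression fit
considerably. If mismatches are rare, they can be treated as outliers: each
observation receives its own offset, and an $\ell_1$-penalty keeps most offsets at
zero. Wang, Ben-David and Slawski \cite{WBS} develop this method for generalized
linear models. Their Theorem~1 shows that with $d$ covariates, $k$ mismatches and
penalty level $\lambda$, the regression parameter and the offsets are jointly
estimated with error of order $\lambda\sqrt{d+k}$.

The difficulty in that theorem is that $d+n$ parameters are fitted to $n$
observations. Any change in the regression parameter can be cancelled exactly by a
change in the offsets. A proof has to show that such cancellation is expensive in
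the $\ell_1$-norm.

\vskip2ex
\noindent{\bfseries Contributions}. We establish this by truncation. In each
direction of a fixed net, the vector of linear predictors splits into a part with
bounded entries and a part of small Euclidean norm. The penalty pays for the first
part, and the curvature of the likelihood pays for the second. The resulting proof
takes two things from the literature: Bernstein's inequality for real random
variables and the volume bound for nets. It yields a somewhat stronger statement
(Theorem~\ref{theo:main}), of which Theorem~1 of \cite{WBS} is an immediate
consequence (Corollary~\ref{cor:WBS}). The separate results of \cite{WBS} on
permutation recovery are not treated here.

\vskip2ex
\noindent{\bfseries Related work}. The closest work is \cite{WBS}, whose proof
follows the restricted strong convexity framework of \cite{Negahban}; we know of no
other proof of their theorem. For least squares, penalized offsets are studied in
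\cite{SheOwen, NguyenTran}, and they are applied to mismatched data in \cite{SB}.
Dalalyan and Thompson \cite{DT} isolate the relevant properties of the design under
the names \emph{incoherence} and \emph{augmented transfer principle}, and verify
them for Gaussian designs. Versions for centered sub-Gaussian designs appear in
\cite{Thompson, MNW}. Our Lemma~\ref{lem:design} is an inequality of this known
type.

The individual devices used below also have precedents. Localizing an estimator by
convexity is classical; see \cite{vdG} for generalized linear models. Showing that a
penalized objective increases on an entire sphere, with the unused part of the
penalty absorbing an $\ell_1$-error term, is the method of \cite{Rothman}, and
similar absorption steps occur in \cite{LW, DT}. Bernstein's inequality on a net is
the textbook route to extreme singular values \cite[Theorem~5.39]{V12}. Truncating
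coefficients at a fixed level so as to leave a small Euclidean remainder is used by
Lyubarskii and Vershynin \cite[Lemma~3.6]{LV}, who control the remainder through
norms of submatrices. What we add is the observation that the remainder can be
controlled directly, by the same scalar estimate that gives the singular values, and
that nothing more is needed for the theorem.

\subsection{Problem Statement}\label{sec:PS}
We use the model of \cite{WBS}. To each of $\x_1,\ldots,\x_N \in \R^d$ belongs a
latent response $y_j^*$ with conditional density
\begin{equation*}
y \mapsto \exp\left\{ \frac{y\,\x_j^\T\beta^* - \psi(\x_j^\T\beta^*)}{a(\phi)}
+ c(y,\phi) \right\}.
\end{equation*}
The cumulant $\psi$ is convex, and it is smooth in the interior of its domain. The
linked file consists of the pairs $(\x_i,y_i)$, $1 \le i \le n \le N$, where
$y_i = y^*_{\pi^*(i)}$ for an unknown map
$\pi^*:\{1,\ldots,n\}\to\{1,\ldots,N\}$. The number of mismatches is
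$k = |\{i : \pi^*(i) \ne i\}|$, and the task is to estimate $\beta^*$ from the
linked file.

\vskip2ex
\noindent{\bfseries Outline}. The estimator and the error bound are stated in
\S\ref{sec:est}. We compare proofs in \S\ref{sec:comp} and conclude in
\S\ref{sec:con}. Appendices \ref{app:main} and \ref{app:lemma} contain the whole
proof. Appendix~\ref{app:conv}, which the proof does not use, explains the
conventions under which the statement in \cite{WBS} has to be read.

\subsection{Notation}
The matrix $\X \in \R^{n\times d}$ has rows $\x_1^\T,\ldots,\x_n^\T$. For a matrix,
$\nm{\cdot}_2$ is the spectral norm. The restriction of a vector $v$ to an index set
$T$ is $v_T$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and
$z_+ = z \vee 0$. A random variable $\zeta$ has sub-Gaussian norm at most $K$ if
$\E\exp(\zeta^2/K^2) \le 2$; it need not be centered.

\section{Estimation of the regression parameter}\label{sec:est}
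We recall the estimator of \cite{WBS} and then state the bound on its error.

\subsection{Approach}
Put $\xi_i^* = (\x_{\pi^*(i)} - \x_i)^\T\beta^*/\sqrt n$. Then $y_i$ has natural
parameter $\x_i^\T\beta^* + \sqrt n\,\xi_i^*$, and $\xi^*$ has at most $k$ non-zero
entries. The target $\theta^* = (\beta^*,\xi^*)$ is estimated by minimizing over
$\theta = (\beta,\xi) \in \R^d\times\R^n$ the convex function
\begin{equation*}
\lpen(\theta) = \ell(\theta) + \lambda\nm{\xi}_1, \qquad
\ell(\theta) = \frac1n \sum_{i=1}^n
\big\{\psi(\eta_i(\theta)) - y_i\,\eta_i(\theta)\big\},
\end{equation*}
where $\eta_i(\theta) = \x_i^\T\beta + \sqrt n\,\xi_i$.

\subsection{Analysis}\label{sec:analysis}
\noindent{\bfseries Assumptions and Conditions}. Each of the following is contained
in the hypothesis of the same name in \cite{WBS}.
\begin{itemize}
\item[({\bfseries A})] The rows of $\X$ are i.i.d.\ copies of a vector $\x$ for
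which the eigenvalues of $\Sigma = \E[\x\x^\T]$ lie between constants
$0 < \sigma_{\min} \le \sigma_{\max}$. For every unit vector $w$, the sub-Gaussian
norm of $\scp{w}{\Sigma^{-1/2}\x}$ is at most $K$.
\item[({\bfseries C1})] For some $\nu_n > 0$, the event
$\{\nm{\nabla\ell(\theta^*)}_\infty \le \nu_n\}$ has probability at least
$1-\epsilon_n$.
\item[({\bfseries C2})] For some $R, \lambda_R > 0$, the following event has
probability at least $1-\epsilon_n'$:
\[
\psi''(\eta_i(\theta)) \ge \lambda_R \quad
\text{for all $1 \le i \le n$ and all $\theta$ with }
\nm{\theta-\theta^*}_2 \le R.
\]
\end{itemize}

\begin{theorem}\label{theo:main}
There is a numerical constant $C_0$ with the following property. Assume
\emph{({\bfseries A})}, \emph{({\bfseries C1})} and \emph{({\bfseries C2})}, let
$\lambda \ge 2\nu_n$, and write $\sigma = \sigma_{\min}\wedge 1$. If
\begin{equation}\label{eq:cond}
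n \ge C_0K^4\left(\frac{d+k}{\sigma} \vee \log n\right)
\qquad\text{and}\qquad
\rho := \frac{8(\lambda+\nu_n)\sqrt{d+k}}{\sigma\lambda_R} \le R,
\end{equation}
then with probability at least $1-\epsilon_n-\epsilon_n'-2/n$, every $\wh\theta$
with $\lpen(\wh\theta) \le \lpen(\theta^*)$ satisfies
$\nm{\wh\theta-\theta^*}_2 \le \rho$.
\end{theorem}

To recover the statement in \cite{WBS}, we make three of its conventions explicit.
\begin{itemize}
\item[(i)] $\Sigma$ is the second moment matrix of $\x$, as in the discussion
following ({\bfseries A}) in \cite{WBS}.
\item[(ii)] By default, the design in \cite{WBS} contains an intercept. Then
$\Sigma_{11}=1$, so $\sigma_{\min} \le 1 \le \sigma_{\max}$. We also admit designs
without an intercept as long as $\sigma_{\min} \le 4$. The original proof needs this
restriction too, when it replaces the coefficient $\lambda_R/2$ of the squared
offset error by $\sigma_{\min}\lambda_R/8$.
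\item[(iii)] The factor $\log\frac{n}{d+k}$ in the sample size condition is read as
$L = 1 \vee \log\frac{n}{d+k}$. The two agree whenever $n \ge e(d+k)$, and hence in
the sparse regime that \cite{WBS} considers.
\end{itemize}
The statement becomes false if any of these is simply omitted; see
Appendix~\ref{app:conv}.

\begin{corollary}[Theorem 1 of \cite{WBS}]\label{cor:WBS}
Assume \emph{({\bfseries A})}, \emph{({\bfseries C1})}, \emph{({\bfseries C2})} and
the conventions above. Let $\lambda \ge 2\nu_n$, $\Lambda_R \ge \lambda_R$ and
$C' = C_0K^4/(\sigma_{\max}\wedge 1)$. If
\begin{equation*}
n \ge C'\,\frac{\sigma_{\max}}{\sigma_{\min}}
\Big(\frac{\Lambda_R}{\lambda_R}\Big)^2 \big\{(d+k)L \vee \log n\big\}
\quad\text{and}\quad
B := \frac{32(\lambda+\nu_n)\sqrt{d+k}}{\sigma_{\min}\lambda_R} \le R,
\end{equation*}
then with probability at least $1-\epsilon_n-\epsilon_n'-2/n$, every minimizer
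$\wh\theta$ of $\lpen$ satisfies
\[
\nm{\wh\theta-\theta^*}_2 \le B \le \inf\{0<r\le R: r>B\}.
\]
\end{corollary}

\noindent Indeed, $C'\sigma_{\max}/\sigma_{\min} \ge C_0K^4/\sigma$ gives the first
condition in \eqref{eq:cond}, and $\sigma_{\min} \le 4\sigma$ gives
$\rho \le B \le R$. With an intercept, $C'$ depends on $K$ alone and $\rho = B/4$.

The requirement $B \le R$ is condition (\#) of \cite{WBS}. That paper assumes in
addition that $\nm{\x}_2$ is bounded, that $\psi'' \le \Lambda_R$ on the
neighborhood in ({\bfseries C2}), and that $\lambda \le C\nu_n$. None of these is
used here.

\vskip1ex
\noindent{\bfseries Incorporating blocking variables}. If $\pi^*$ only permutes
indices within known blocks, \cite{WBS} proposes to minimize $\lpen$ under the
constraint that the offsets sum to zero in each block. Since $\theta^*$ is feasible,
Theorem~\ref{theo:main} covers this estimator as well.

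\section{Comparison to earlier proofs}\label{sec:comp}
The proof in \cite{WBS} first places the error in a cone of approximately sparse
vectors. To obtain curvature on that cone, it sorts the offset errors, cuts them into
blocks of size $d+k$, and bounds the off-diagonal part of the Hessian block by
block. This calls for a singular value theorem and a union bound over
$\binom{n}{d+k}$ submatrices of $\X$. A localization lemma for cones finishes the
argument. Three changes remove these steps.
\begin{itemize}
\item We replace $\psi''$ by $\lambda_R$ \emph{before} expanding the square in the
Taylor remainder. The cross term then carries no weights, and $\Lambda_R$ never
appears.
\item We truncate the linear predictors instead of sorting the offsets. This
handles all offset vectors at once by H\"older's inequality, so no subsets of
observations are enumerated.
\item We keep the penalty in the inequality, where it absorbs the $\ell_1$-term left
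by the truncation. The lower bound then holds in every direction, and no cone is
needed.
\end{itemize}

\noindent\emph{Arguments for least squares}. After the first of these changes, one
could try to import a design inequality from robust linear regression. This would
move the work into deeper results: the proof in \cite{DT} rests on the inequalities
of Gordon and Chevet, Gaussian concentration and peeling, and that in
\cite{Thompson} on generic chaining and a sub-Gaussian Chevet inequality. Those
tools accommodate $d \gg n$ and lead to sharper rates for $\beta^*$ alone, neither
of which is claimed here or in \cite{WBS}. For the joint error, the coefficient of
$\sqrt n\,\nm{v}_2$ in \eqref{eq:two} below only has to be a small constant, and
$d \lesssim n$ makes a net of the whole sphere affordable.

\section{Conclusion}\label{sec:con}
The error bound of \cite{WBS} follows from one inequality for the design and a short
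convexity argument. The proof uses no independence between the mismatches and the
covariates beyond what may be needed to verify ({\bfseries C1}). We have kept the
lower curvature bound in ({\bfseries C2}) as it stands in \cite{WBS}, and it is
restrictive. It lets each $\eta_i$ move by $R\sqrt n$, so for logistic or Poisson
regression with bounded linear predictors it cannot hold with $R$ and $\lambda_R$
fixed as $n$ grows. It would be useful to have an equally short analysis that
requires curvature only on intervals of fixed length.

\begin{thebibliography}{99}\small
\bibitem{WBS} Z.~Wang, E.~Ben-David, and M.~Slawski, ``Estimation in exponential
family regression based on linked data contaminated by mismatch error,''
arXiv:2010.00181, 2020.

\bibitem{Negahban} S.~Negahban, P.~Ravikumar, M.~Wainwright, and B.~Yu, ``A unified
framework for high-dimensional analysis of $M$-estimators with decomposable
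regularizers,'' \emph{Statistical Science}, vol.~27, pp.~538--557, 2012.

\bibitem{SheOwen} Y.~She and A.~Owen, ``Outlier detection using nonconvex penalized
regression,'' \emph{Journal of the American Statistical Association}, vol.~106,
pp.~626--639, 2011.

\bibitem{NguyenTran} N.~Nguyen and T.~Tran, ``Robust Lasso with missing and grossly
corrupted observations,'' \emph{IEEE Transactions on Information Theory}, vol.~59,
pp.~2036--2058, 2013.

\bibitem{SB} M.~Slawski and E.~Ben-David, ``Linear regression with sparsely permuted
data,'' \emph{Electronic Journal of Statistics}, vol.~13, pp.~1--36, 2019.

\bibitem{DT} A.~Dalalyan and P.~Thompson, ``Outlier-robust estimation of a sparse
linear model using $\ell_1$-penalized Huber's $M$-estimator,'' in \emph{Advances in
Neural Information Processing Systems}, vol.~32, 2019.

\bibitem{Thompson} P.~Thompson, ``Outlier-robust sparse/low-rank least-squares
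regression and robust matrix completion,'' arXiv:2012.06750, 2020.

\bibitem{MNW} S.~Minsker, M.~Ndaoud, and L.~Wang, ``Robust and tuning-free sparse
linear regression via square-root Slope,'' arXiv:2210.16808, 2022.

\bibitem{vdG} S.~van de Geer, ``On non-asymptotic bounds for estimation in
generalized linear models with highly correlated design,'' arXiv:0709.0844, 2007.

\bibitem{Rothman} A.~Rothman, P.~Bickel, E.~Levina, and J.~Zhu, ``Sparse permutation
invariant covariance estimation,'' \emph{Electronic Journal of Statistics}, vol.~2,
pp.~494--515, 2008.

\bibitem{LW} P.-L.~Loh and M.~Wainwright, ``Regularized $M$-estimators with
nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{Journal
of Machine Learning Research}, vol.~16, pp.~559--616, 2015.

\bibitem{V12} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random
matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge
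University Press, 2012. arXiv:1011.3027.

\bibitem{LV} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector
quantization,'' \emph{IEEE Transactions on Information Theory}, vol.~56,
pp.~3491--3501, 2010.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{theo:main}}\label{app:main}
For $\delta = (u,v) \in \R^d\times\R^n$, let
$\nm{\delta}_\Sigma^2 = u^\T\Sigma u + \nm{v}_2^2$, so that
$\nm{\delta}_\Sigma \ge \sqrt\sigma\,\nm{\delta}_2$. The design enters only through
the next lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:design}
There is a numerical constant $C_1$ such that if \emph{({\bfseries A})} holds and
$n \ge C_1K^4(d\vee\log n)$, then with probability at least $1-2/n$,
\begin{equation}\label{eq:design}
\Big\lVert \frac{\X u}{\sqrt n} + v \Big\rVert_2^2 \ge
\frac12\nm{\delta}_\Sigma^2 - \frac{16K^2}{\sqrt n}\,\nm{\delta}_\Sigma\,\nm{v}_1
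\qquad\text{for all } \delta = (u,v).
\end{equation}
\end{lemma}

Take $C_0 = C_1 \vee 192^2$. We work on the intersection of the events in
({\bfseries C1}), ({\bfseries C2}) and Lemma~\ref{lem:design}, which has probability
at least $1-\epsilon_n-\epsilon_n'-2/n$. The function
$F(\delta) = \lpen(\theta^*+\delta) - \lpen(\theta^*)$ is convex and vanishes at
$0$. It suffices to show that
\begin{equation}\label{eq:goal}
F(\delta) > 0 \quad\text{whenever}\quad \nm{\delta}_\Sigma = \sqrt\sigma\rho.
\end{equation}
Indeed, $F \le 0$ on the segment from $0$ to $\wh\theta-\theta^*$. By
\eqref{eq:goal}, this segment never reaches $\Sigma$-norm $\sqrt\sigma\rho$, and
hence $\nm{\wh\theta-\theta^*}_2 < \rho$.

Fix $\delta = (u,v)$ as in \eqref{eq:goal}. Since $\nm{\delta}_2 \le \rho \le R$,
Taylor's theorem with ({\bfseries C1}) and ({\bfseries C2}) gives
\begin{equation*}
\ell(\theta^*+\delta) - \ell(\theta^*) \ge -\nu_n(\nm{u}_1 + \nm{v}_1)
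+ \frac{\lambda_R}{2}\Big\lVert \frac{\X u}{\sqrt n} + v \Big\rVert_2^2 .
\end{equation*}
Let $T$ be the support of $\xi^*$, so that $|T| \le k$. By the triangle and
Cauchy--Schwarz inequalities,
\begin{equation*}
\nm{\xi^*+v}_1 - \nm{\xi^*}_1 \ge \nm{v}_1 - 2\nm{v_T}_1, \qquad
\nu_n\nm{u}_1 + 2\lambda\nm{v_T}_1 \le 2\lambda\sqrt{d+k}\,\rho .
\end{equation*}
Combining the last two displays with \eqref{eq:design}, we obtain
\begin{equation*}
F(\delta) \ge
\left(\frac{\lambda_R\sigma\rho}{4} - 2\lambda\sqrt{d+k}\right)\rho
+ \left(\lambda - \nu_n - 8K^2\lambda_R\,\rho\sqrt{\frac{\sigma}{n}}\right)\nm{v}_1 .
\end{equation*}
By the definition of $\rho$, the first bracket equals $2\nu_n\sqrt{d+k} > 0$. The
second bracket is non-negative, because \eqref{eq:cond} and $\lambda \ge 2\nu_n$
give
\begin{equation*}
8K^2\lambda_R\,\rho\sqrt{\frac{\sigma}{n}}
= 64K^2(\lambda+\nu_n)\sqrt{\frac{d+k}{\sigma n}}
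\le \frac{\lambda+\nu_n}{3} \le \lambda-\nu_n .
\end{equation*}
This proves \eqref{eq:goal}. \qed

\section{Proof of the technical lemma}\label{app:lemma}
We use two standard facts.

\begin{fact}[Bernstein's inequality; {\cite[Corollary 5.17 and Remark 5.18]{V12}}]
\label{fact:bern}
Let $W_1,\ldots,W_n$ be i.i.d.\ with $\E\exp(|W_1|/M) \le 2$. For a numerical
constant $c>0$ and all $0 \le t \le M$,
\[
\p\Big(\Big|\frac1n\sum_{i=1}^n W_i - \E W_1\Big| > t\Big) \le 2\exp(-cnt^2/M^2).
\]
\end{fact}

\begin{fact}[Nets; {\cite[Lemmas 5.2--5.4]{V12}}]\label{fact:net}
The unit sphere of $\R^d$ has a $1/4$-net $\mathcal N$ with at most $9^d$ points.
Every $b \in \R^d$ and every symmetric $A \in \R^{d\times d}$ satisfy
\[
\nm{b}_2 \le 2\max_{w\in\mathcal N}|\scp{w}{b}|, \qquad
\nm{A}_2 \le 2\max_{w\in\mathcal N}|w^\T Aw| .
\]
\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:design}]
Let $\Z = \X\Sigma^{-1/2}$ and $m = 4K^2$. For fixed $w \in \mathcal N$, the entries
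$\zeta_i$ of $\Z w$ are i.i.d.\ with $\E\zeta_i^2 = 1$ and
$\E\exp(\zeta_i^2/K^2) \le 2$. Expanding the exponential shows that $K \ge 1$ and
$\E\zeta_i^4 \le 2K^4$. Since $(|z|-m)_+ \le z^2/(4m)$ for all real $z$,
\[
\E(|\zeta_i|-m)_+^2 \le \frac{2K^4}{16m^2} = \frac1{128}.
\]
Apply Fact~\ref{fact:bern} with $M = K^2$ and $t = 1/128$ to $\zeta_i^2$ and to the
smaller variable $(|\zeta_i|-m)_+^2$. By a union bound,
\begin{equation}\label{eq:net}
\Big|\frac1n\sum_{i=1}^n \zeta_i^2 - 1\Big| \le \frac1{128}
\quad\text{and}\quad
\frac1n\sum_{i=1}^n (|\zeta_i|-m)_+^2 \le \frac1{64}
\qquad\text{for all } w \in \mathcal N,
\end{equation}
except with probability at most $4\cdot 9^d\exp\{-cn/(128K^2)^2\}$. This is at most
$2/n$ if we take $C_1 = 4\cdot128^2/c$.

Assume \eqref{eq:net}. For all $w \in \mathcal N$ and all $v \in \R^n$, the
Cauchy--Schwarz inequality gives
\[
|\scp{w}{\Z^\T v}| \le \sum_{i=1}^n \big\{m + (|\zeta_i|-m)_+\big\}|v_i|
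\le 4K^2\nm{v}_1 + \frac{\sqrt n}{8}\nm{v}_2 .
\]
Fact~\ref{fact:net} turns this bound and the first part of \eqref{eq:net} into
\begin{equation}\label{eq:two}
\nm{\Z^\T v}_2 \le 8K^2\nm{v}_1 + \frac{\sqrt n}{4}\nm{v}_2, \qquad
\Big\lVert \frac{\Z^\T\Z}{n} - I_d \Big\rVert_2 \le \frac1{64}.
\end{equation}
Finally, put $a = \Sigma^{1/2}u$, so that $\X u = \Z a$ and
$\nm{\delta}_\Sigma^2 = \nm{a}_2^2 + \nm{v}_2^2$. Expanding the square and using
\eqref{eq:two},
\[
\Big\lVert \frac{\Z a}{\sqrt n} + v \Big\rVert_2^2 \ge
\frac{63}{64}\nm{a}_2^2 + \nm{v}_2^2 - \frac12\nm{a}_2\nm{v}_2
- \frac{16K^2}{\sqrt n}\nm{a}_2\nm{v}_1 .
\]
As $\nm{a}_2\nm{v}_2 \le \frac12\nm{\delta}_\Sigma^2$ and
$\nm{a}_2 \le \nm{\delta}_\Sigma$, this implies \eqref{eq:design}.
\end{proof}

\section{The conventions in Corollary \ref{cor:WBS}}\label{app:conv}
We show that none of the conventions (i)--(iii) of \S\ref{sec:analysis} can be
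dropped. In all examples $N=n$ is large, the responses are Gaussian with
$\psi(z) = z^2/2$, $R = \lambda_R = \Lambda_R = 1$, and $\lambda = 2\nu_n$. Given
$\X$, the coordinates of $\nabla\ell(\theta^*)$ are centered Gaussian variables, and
({\bfseries C1}) follows with $\epsilon_n = o(1)$ from the Gaussian tail bound.
In (i) and (ii), the noise has unit variance and $\nu_n = 2\sqrt{\log(n)/n}$.

\vskip1ex
\noindent(i) If $\Sigma$ could be any positive definite matrix, then $\x = (1,0)^\T$
and $\Sigma = I_2$ would be admissible. The objective does not depend on $\beta_2$ in
this case, so the set of minimizers is unbounded.

\vskip1ex
\noindent(ii) Some upper bound on $\sigma_{\min}$ is necessary. Let $d=1$, let
$\x = \pm15$ with equal probabilities, let $\beta^* = \sqrt n$, and let $\pi^*$
exchange $1$ and $2$. Then $\sigma_{\min} = 225$ and
$B = 96\sqrt3\,\nu_n/225 < \frac34\nu_n$. With probability $1/2$ we have
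$|\xi_1^*| = 30$, and then $\nm{\wh\theta-\theta^*}_2 \le B$ forces
$\wh\xi_1 \ne 0$. On the event in ({\bfseries C1}), stationarity in $\xi_1$ would
give
\[
2\nu_n = |\partial_{\xi_1}\ell(\wh\theta)| \le \nu_n + (1+15/\sqrt n)B,
\]
which is false for large $n$.

\vskip1ex
\noindent(iii) Let $\x = (1,t)^\T$ with $t$ uniform on $[-1,1]$, and let
$\beta^* = (0,1)^\T$. Take $n$ even and let $\pi^*$ exchange $2j-1$ and $2j$ for
every $j$, so that $k=n$. Let the noise have standard deviation $1/n$, and set
$\nu_n = 1/n$. Here $\log\frac{n}{d+k} < 0$, so with this factor in place of $L$ the
sample size condition would hold for large $n$, and we would get
$\nm{\wh\theta-\theta^*}_2 \le B = O(n^{-1/2})$ with probability tending to one. The
point $(0,\,\wh\xi + \X\wh\beta/\sqrt n)$ has the same likelihood as $\wh\theta$, so
minimality implies
\[
n^{-1/2}\nm{\wh\xi}_1 \le n^{-1/2}\nm{\wh\xi + \X\wh\beta/\sqrt n}_1 .
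\]
The left side would converge in probability to $\E|t_1-t_2| = 2/3$ and the right
side to $\E|t_1| = 1/2$, a contradiction.

\end{document}
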